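# Power spectrum and form factor in truncated random diagonal matrices: An elementary proof of the scaling laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $L$ consecutive unfolded eigenlevels of an $N\times N$ diagonal matrix whose entries are independent and have a common density. Riser and Kanzieper determined the scaling limits of the form factor of such a sequence as $L\to\infty$ with $L/N$ convergent, and deduced that the form factor approximation to the power spectrum fails for truncated spectra. Their proof uses Laplace and steepest-descent expansions of the Kummer function. We give a short proof based on counting, one contiguous relation and one integration by parts. It treats all scaling regimes together: a single elementary function approximates the form factor to within $3/\sqrt L$ for all $1\le L\le N$ and all times. The exact finite-$N$ formulae for both statistics and the scaling limits of the power spectrum are also rederived.

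## 1. Introduction

Unfolded spectra of bounded quantum systems are expected to follow random matrix theory when the classical motion is chaotic [1], and to look like independent random points when it is generic and integrable [2]. The standard model of the second situation is the ensemble of random diagonal matrices (RDM).

Two statistics probe such spectra over a wide range of scales: the spectral form factor and the power spectrum of level displacements [3, 4]. Only part of a spectrum can be measured, so both have to be defined for *truncated* sequences.

**Definition 1.1.** Let $0=\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_N$ be random unfolded eigenlevels with mean spacing $\Delta$. For integers $M\ge0$ and $L\ge1$ with $M+L\le N$, put $\varepsilon'_\ell=\varepsilon_{M+\ell}-\varepsilon_M$. The power spectrum and the form factor of the truncated sequence are

$$
S_{N;M,L}(\omega)=\frac1{L\Delta^2}\,{\rm var}\Big[\sum_{\ell=1}^L\varepsilon'_\ell\,e^{i\omega\ell}\Big],\qquad
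K_{N;M,L}(\tau)=\frac1L\,{\rm var}\Big[\sum_{\ell=1}^Le^{2i\pi\tau\varepsilon'_\ell/\Delta}\Big].\tag{1.1}
$$

Here ${\rm var}[Y]=\langle|Y|^2\rangle-|\langle Y\rangle|^2$, and $\langle\cdot\rangle$ is the ensemble average. ■

**Remark 1.2.** These are Definitions 2.7 and 2.11 of Ref. [5]. Both functions are continuous and even, and the first is $2\pi$-periodic. We therefore take $0<\omega\le\pi$ and $\tau>0$. ■

The *form factor approximation* of Ref. [6] asserts that $\omega^2S(\omega)\approx K(\omega/2\pi)$ for $\omega\ll1$. Riser, Osipov and Kanzieper [7] showed that it fails for spectra with independent spacings; for the form factor of Poisson spectra, see also Ref. [8]. Riser and Kanzieper [5] then computed both statistics exactly for truncated RDM spectra and located the scale at which the approximation breaks down.

The central and hardest result of Ref. [5] is its Theorem 3.19, which gives the scaling limits of the form factor. Its proof first expresses $K$ through Kummer functions, using joint densities of ordered levels, the incomplete beta function and a tabulated summation formula. The regimes are then analysed separately. This requires a two-term Laplace expansion and a steepest-descent expansion along a complex contour whose shape has to be established (Proposition A.3, Lemma A.4 and Proposition A.6 there). We are not aware of another proof. The later uniform expansions of Ref. [9] concern Kummer functions of a positive argument, whereas the argument here is imaginary.

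In this note we prove that theorem without asymptotic expansions. For $0\le\alpha\le1$, define

$$
P_\alpha(x)=2-\alpha-\alpha\,\frac{\sin^2(x/2)}{(x/2)^2}-2(1-\alpha)\frac{\sin x}{x},\qquad
Q_\alpha(y)=1-\alpha-\frac{1-e^{-(1-\alpha)y}}{y}.\tag{1.2}
$$

Both extend to jointly continuous functions on $[0,1]\times[0,\infty]$, with

$$
P_\alpha(0)=Q_\alpha(0)=0,\qquad P_\alpha(\infty)=2-\alpha,\qquad Q_\alpha(\infty)=1-\alpha.\tag{1.3}
$$

For RDM spectra, with $\alpha=L/N$ and $t=2\pi\tau(N+1)/N$, we show that

$$
\big|K_{N;M,L}(\tau)-P_\alpha(Lt)+Q_\alpha(Lt^2)\big|\le\frac3{\sqrt L}.\tag{1.4}
$$

Every scaling limit then follows by substitution. The limits themselves are due to Ref. [5]. To our knowledge, the bound (1.4) and the representation (3.9) behind it are new.

The tools are classical. Section 3.1 recalls textbook facts on uniform order statistics [10]. Tagging one or two points and averaging over the others is the usual Palm argument for point processes [11]. Equation (3.10) is a standard contiguous relation [12]. The integration by parts is Stein's identity [13] for the beta distribution [14, 15], and estimating a characteristic function through its differential equation is Tikhomirov's idea [16]. Each is derived where it is used, and no result of Ref. [5] is assumed.

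Section 2 removes the dependence on $M$. Section 3.1 sets up the RDM model, and Section 3.2 treats its power spectrum. Section 3.3 contains the proof of Eq. (1.4) and of the main theorem (Theorem 3.7); it relies only on Lemma 2.2 and Section 3.1. Section 3.4 compares the two statistics. The billiard simulations of Ref. [5] are outside our scope.

## 2. Truncated spectra with stationary and exchangeable spacings

The spacings $s_j=\varepsilon_j-\varepsilon_{j-1}$ are called *stationary* if $\langle s_j\rangle=\Delta$ and ${\rm cov}(s_j,s_k)$ depends only on $|j-k|$. They are *exchangeable* if their joint law is invariant under permutations.

For completeness, we first recover Theorem 2.9 of Ref. [5]. The proof is the polarization argument of Refs. [5, 7], applied directly to the levels $\varepsilon'_\ell$.

**Theorem 2.1.** *For a spectrum with stationary spacings and $z=e^{i\omega}$,*

$$
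S_{N;M,L}(\omega)=\frac1{L\Delta^2}\,{\rm Re}\Big(z\frac{\partial}{\partial z}-L-\frac{1-z^{-L}}{1-z}\Big)\sum_{\ell=1}^L{\rm var}[\varepsilon_\ell]\,z^\ell.\tag{2.1}
$$

*Proof.* Every sum of $\ell$ consecutive spacings has variance $v_\ell={\rm var}[\varepsilon_\ell]$. Hence ${\rm cov}(\varepsilon'_\ell,\varepsilon'_m)=\frac12(v_\ell+v_m-v_{|\ell-m|})$. Multiplying by $z^{\ell-m}$ and summing gives

$$
L\Delta^2S_{N;M,L}(\omega)={\rm Re}\sum_{\ell=1}^Lv_\ell z^\ell\Big(\sum_{m=1}^Lz^{-m}-(L-\ell)\Big),
$$

which is Eq. (2.1). □

**Lemma 2.2.** *For a spectrum with exchangeable spacings, neither statistic in Eq. (1.1) depends on $M$.*

*Proof.* The $\varepsilon'_\ell$ are the partial sums of $(s_{M+1},\dots,s_{M+L})$. This vector has the same law as $(s_1,\dots,s_L)$. □

## 3. Random diagonal matrices: Exact formulae and scaling laws

### 3.1. Unfolding, ordering and exchangeability

Let the diagonal entries $\lambda_1,\dots,\lambda_N$ be independent, with a common density and distribution function $\Phi$. The unfolded levels $\xi_j=N\Phi(\lambda_j)$ are independent and uniform on $(0,N)$. Order them as $\varepsilon_1<\dots<\varepsilon_N$ (ties have probability zero), and put $\varepsilon_{N+1}=N$.

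The ordered vector has constant density on its range. Therefore $(s_1,\dots,s_{N+1})$ is uniform on the simplex $\{s_j\ge0,\ \sum_js_j=N\}$. In particular, the spacings are exchangeable, with mean $\Delta=N/(N+1)$. By Lemma 2.2 we may set $M=0$ and write $S_{N;L}$ and $K_{N;L}$. All results below hold for every admissible $M$. Throughout,

$$
1\le L\le N,\qquad \alpha=\frac LN,\qquad t=\frac{2\pi\tau}{\Delta}=2\pi\tau\,\frac{N+1}N.
$$

*Order statistics.*—For integers $0<a<b$, let $V_{a,b}$ be the $a$-th smallest of $b-1$ independent uniform points in $(0,N)$. Choosing the point at $x$ and the $a-1$ points below it gives the density

$$
p_{a,b}(x)=\frac{(b-1)!}{(a-1)!\,(b-a-1)!\,N^a}\,x^{a-1}\Big(1-\frac xN\Big)^{b-a-1},\qquad 0<x<N.\tag{3.1}
$$

Put also $V_{0,b}=0$ and $V_{b,b}=N$ for $b\ge1$. With $(a)_k=a(a+1)\cdots(a+k-1)$, Euler's beta integral gives

$$
\langle V_{a,b}^k\rangle=N^k\frac{(a)_k}{(b)_k},\qquad\text{so that}\qquad
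\langle e^{itV_{a,b}}\rangle=\sum_{k\ge0}\frac{(a)_k}{(b)_k}\frac{(iNt)^k}{k!}={}_1F_1(a;b;iNt).\tag{3.2}
$$

These formulae also hold for $a=0$ and $a=b$. The last equality is the definition of the Kummer function, and we need nothing else about it.

### 3.2. Power spectrum of truncated sequences

**Theorem 3.1.** *For an RDM spectrum,*

$$
4\sin^2(\omega/2)\,S_{N;L}(\omega)=2\,\frac{N+1}{N+2}\,(1-{\rm Re}\,D)-\frac L{N+2}\,|1-D|^2,\tag{3.3}
$$

*where*

$$
D=\frac1L\sum_{k=1}^Le^{ik\omega}=e^{i(L+1)\omega/2}\,\frac{\sin(L\omega/2)}{L\sin(\omega/2)}.
$$

*Proof.* Since $s_1$ has the law of $V_{1,N+1}$, Eq. (3.2) gives ${\rm var}[s_j]=\Delta^2N/(N+2)$. The $N+1$ spacings are exchangeable and have a constant sum, so

$$
{\rm cov}(s_j,s_k)=\Delta^2\,\frac{(N+1)\delta_{jk}-1}{N+2}.\tag{3.4}
$$

With $z=e^{i\omega}$ and $c_j=z^j-z^{L+1}$, we have $(1-z)\sum_{\ell=1}^Lz^\ell\varepsilon_\ell=\sum_{j=1}^Lc_js_j$. Take the variance of both sides, using $\sum_j|c_j|^2=2L(1-{\rm Re}\,D)$ and $|\sum_jc_j|=L|1-D|$. □

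This is Theorem 3.7 of Ref. [5]. In the notation used there, $2(1-{\rm Re}\,D)$ and $-\frac L{L+1}|1-D|^2$ equal $4\sin^2(\omega/2)$ times $S_L^{\rm(u)}$ and $S_L^{\rm(c)}$, respectively. The covariance (3.4) also appears in the study of complete sequences in Ref. [17].

**Corollary 3.2.** *For $0<\omega\le\pi$,*

$$
\big|4\sin^2(\omega/2)\,S_{N;L}(\omega)-P_\alpha(L\omega)\big|\le\frac{12}L.\tag{3.5}
$$

*In particular, if $L\to\infty$ and $L/N\to\alpha_L$, then for fixed $\Omega>0$,*

$$
\omega^2S_{N;L}(\omega)\to
\begin{cases}
P_{\alpha_L}(\Omega), & \omega=\Omega/L,\\[1mm]
2-\alpha_L, & \omega=\Omega/L^\delta,\ \ 0<\delta<1,\\[1mm]
\dfrac{2-\alpha_L}{4}\,\dfrac{\omega^2}{\sin^2(\omega/2)}, & \omega\in(0,\pi]\ \text{fixed}.
\end{cases}\tag{3.6}
$$

*Proof.* Put

$$
\Pi(u)=2(1-{\rm Re}\,u)-\alpha|1-u|^2=2-\alpha-\alpha|u|^2-2(1-\alpha)\,{\rm Re}\,u.
$$

The right side of Eq. (3.3) differs from $\Pi(D)$ by $\frac2{N+2}\big|\alpha|1-D|^2-(1-{\rm Re}\,D)\big|\le8/L$. Next, let

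$$
g=\frac{e^{iL\omega}-1}{iL\omega}=D\,\frac{1-e^{-i\omega}}{i\omega}.
$$

Then $\Pi(g)=P_\alpha(L\omega)$ and $|g-D|\le|D|\,\omega/2\le\pi/(2L)$. Both $g$ and $D$ lie in the closed unit disc, where $\Pi$ is $2$-Lipschitz. This proves Eq. (3.5). Equation (3.6), which is Corollary 3.12 of Ref. [5], follows from Eq. (1.3). □

### 3.3. Spectral form factor of truncated sequences

*Exact solution.*—Three characteristic functions are needed:

$$
A=\langle e^{itV_{L,N}}\rangle,\qquad B=\langle e^{itV_{L-1,N-1}}\rangle,\qquad C=\langle e^{itV_{L,N+1}}\rangle.\tag{3.7}
$$

The function $B$ always carries a factor $N-1$; for $N=1$ such terms are read as zero.

**Theorem 3.3.** *For an RDM spectrum,*

$$
K_{N;L}(\tau)=1+\frac1{Lt^2}\Big\{2\,\frac{N-1}N\,(1-{\rm Re}\,B)-|1-A|^2\Big\}.\tag{3.8}
$$

*Equivalently,*

$$
K_{N;L}(\tau)=1+\frac{1-|A|^2}{Lt^2}-2\alpha\,\frac{1-{\rm Re}\,A}{(Lt)^2}-2(1-\alpha)\,\frac{{\rm Im}\,C}{Lt}.\tag{3.9}
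$$

*Proof.* The unordered level $\xi_1$ is among the $L$ lowest exactly when it lies below the $L$-th smallest of the other $N-1$ levels. This threshold is independent of $\xi_1$ and has the law of $V_{L,N}$. There are $N$ levels, each of density $1/N$, so

$$
\Big\langle\sum_{\ell\le L}e^{it\varepsilon_\ell}\Big\rangle=\Big\langle\int_0^{V_{L,N}}e^{itx}\,dx\Big\rangle=\frac{A-1}{it}.
$$

Likewise, $\xi_1$ and $\xi_2$ are both among the $L$ lowest exactly when both lie below the $(L-1)$-th smallest of the other $N-2$ levels. There are $N(N-1)$ ordered pairs, so

$$
\Big\langle\sum_{\substack{\ell,m\le L\\ \ell\ne m}}e^{it(\varepsilon_\ell-\varepsilon_m)}\Big\rangle
=\frac{N-1}N\Big\langle\Big|\int_0^{V_{L-1,N-1}}e^{itx}\,dx\Big|^2\Big\rangle
=\frac{N-1}N\,\frac{2(1-{\rm Re}\,B)}{t^2}.
$$

The conventions $V_{0,b}=0$ and $V_{b,b}=N$ cover $L=1$ and $L=N$. The diagonal terms $\ell=m$ contribute $L$, and Eq. (3.8) follows from Eq. (1.1).

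To pass to Eq. (3.9), we use the contiguous relation

$$
\frac{N-1}N\,(A-B)=it\,(1-\alpha)\,C.\tag{3.10}
$$

Both sides vanish if $t=0$ or $N=1$. For $N\ge2$ and $k\ge1$, their coefficients of $(iNt)^k/k!$ agree, by Eq. (3.2) and the identity

$$
\frac{N-1}N\,\frac{(L)_{k-1}}{(N)_{k-1}}\Big(\frac{L+k-1}{N+k-1}-\frac{L-1}{N-1}\Big)=\frac{k(1-\alpha)}N\,\frac{(L)_{k-1}}{(N+1)_{k-1}}.
$$

Now eliminate $B$ from Eq. (3.8). Since $2(1-{\rm Re}\,A)-|1-A|^2=1-|A|^2$, the expression in braces becomes

$$
1-|A|^2-\frac2N\,(1-{\rm Re}\,A)-2t\,(1-\alpha)\,{\rm Im}\,C.
$$

With $1/N=\alpha/L$, this gives Eq. (3.9). □

**Remark 3.4.** By Eq. (3.2), Eq. (3.8) is Theorem 3.14 of Ref. [5]. For $t$ of order $1/L$, its two terms make contributions of order $L$ that cancel, so they have to be expanded beyond leading order. In Eq. (3.9) this cancellation has been carried out exactly, and simple estimates suffice. ■

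*Uniform approximation.*—The next lemma supplies one estimate for each of the three fractions in Eq. (3.9).

**Lemma 3.5.** *For all $1\le L\le N$ and $t>0$,*

$$
|A-e^{iLt}|\le\tfrac12Lt^2,\qquad |C-e^{iLt}|\le\sqrt L\,t,\qquad \big||A|^2-e^{-(1-\alpha)Lt^2}\big|\le\sqrt L\,t^2.\tag{3.11}
$$

*Proof.* Write $V=V_{L,N}$. By Eq. (3.2), $\langle V\rangle=L$ and

$$
\langle(V-L)^2\rangle=L\,\frac{N-L}{N+1}\le L,\qquad
\langle(V_{L,N+1}-L)^2\rangle=L\,\frac{N^2-L(N-2)}{(N+1)(N+2)}\le L.
$$

The first two bounds follow by averaging $|e^{iu}-1-iu|\le u^2/2$ at $u=t(V-L)$, and $|e^{iu}-1|\le|u|$ at $u=t(V_{L,N+1}-L)$.

The third bound is trivial for $L=N$, when $|A|=1$. Let $L<N$, and put $p=p_{L,N}$ and $w(x)=x(1-x/N)$. By Eq. (3.1), the product $wp$ vanishes at $0$ and $N$, and $(wp)'=(L-x)p$. Integration by parts gives

$$
A'(t)-iLA(t)=i\,\langle(V-L)\,e^{itV}\rangle=-t\,\langle w(V)\,e^{itV}\rangle.
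$$

Set $c=w(L)=(1-\alpha)L$. Since $|w'|\le1$ on $[0,N]$, we have $\langle|w(V)-c|\rangle\le\langle|V-L|\rangle\le\sqrt L$. Hence

$$
A'(t)=(iL-ct)\,A(t)+r(t),\qquad |r(t)|\le\sqrt L\,t.
$$

It follows that $\big(e^{ct^2}|A|^2\big)'=2e^{ct^2}\,{\rm Re}(\bar Ar)$. As $A(0)=1$ and $|A|\le1$,

$$
\big||A(t)|^2-e^{-ct^2}\big|\le\int_0^te^{-c(t^2-u^2)}\,2\sqrt L\,u\,du\le\sqrt L\,t^2.\qquad\square
$$

**Theorem 3.6 (Uniform law).** *For an RDM spectrum, all $1\le L\le N$ and all $\tau>0$,*

$$
\big|K_{N;L}(\tau)-P_\alpha(Lt)+Q_\alpha(Lt^2)\big|\le\frac3{\sqrt L}.\tag{3.12}
$$

*Proof.* In Eq. (3.9), replace $|A|^2$ by $e^{-(1-\alpha)Lt^2}$, ${\rm Re}\,A$ by $\cos Lt$, and ${\rm Im}\,C$ by $\sin Lt$. The result is $P_\alpha(Lt)-Q_\alpha(Lt^2)$. By Lemma 3.5, the total error is at most

$$
\frac1{\sqrt L}+\frac\alpha L+\frac{2(1-\alpha)}{\sqrt L}\le\frac3{\sqrt L}.\qquad\square
$$

*Scaling limits.*—Theorem 3.19 of Ref. [5] can now be read off.

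**Theorem 3.7 (Infinite subsequences).** *Consider RDM spectra with $L=L(N)\to\infty$ and $L/N\to\alpha_L\in[0,1]$, and any $M(N)\le N-L$. Fix $T>0$ and $\delta\le1$. Then*

$$
\lim_{N\to\infty}K_{N;M,L}\Big(\frac T{L^\delta}\Big)=
\begin{cases}
2-\alpha_L-\alpha_L\dfrac{\sin^2(\pi T)}{(\pi T)^2}-2(1-\alpha_L)\dfrac{\sin(2\pi T)}{2\pi T}, & \delta=1,\\[3mm]
2-\alpha_L, & \tfrac12<\delta<1,\\[2mm]
1+\dfrac{1-e^{-4\pi^2T^2(1-\alpha_L)}}{4\pi^2T^2}, & \delta=\tfrac12,\\[3mm]
1, & \delta<\tfrac12.
\end{cases}\tag{3.13}
$$

*Proof.* In the four cases, the pair $(Lt,Lt^2)$ tends to $(2\pi T,0)$, $(\infty,0)$, $(\infty,4\pi^2T^2)$ and $(\infty,\infty)$, respectively. Apply Theorem 3.6, the continuity of $P$ and $Q$, and Eq. (1.3). □

**Remark 3.8.** The expansions used in Ref. [5] are stated for a fixed ratio strictly between $0$ and $1$. The proof above includes $\alpha_L=0$ and $\alpha_L=1$, allows any rate of convergence of $L/N$, and does not need $M/N$ to converge. The condition $L\to\infty$ is expressed in Ref. [5] by the title of the theorem. For fixed $L$ the limit is different; it is Theorem 3.16 there, which we recover next. ■

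**Corollary 3.9 (Finite subsequence).** *For fixed $L$ and $\tau>0$,*

$$
\lim_{N\to\infty}K_{N;L}(\tau)=1+\frac{1-(1+4\pi^2\tau^2)^{-L}}{4\pi^2\tau^2L}-\frac{\sin[L\arctan(2\pi\tau)]}{\pi\tau L\,(1+4\pi^2\tau^2)^{L/2}}.\tag{3.14}
$$

*Proof.* The densities $p_{L,N}$ and $p_{L,N+1}$ converge pointwise to the probability density $x^{L-1}e^{-x}/(L-1)!$, and hence in $L^1$ by Scheffé's lemma. Since $t\to2\pi\tau$, both $A$ and $C$ tend to $(1-2i\pi\tau)^{-L}$. Insert this in Eq. (3.9), where $\alpha\to0$. □

### 3.4. Form factor approximation: Range of validity

The function $P_\alpha$ appears in both Eq. (3.5) and Eq. (3.12). The error of the form factor approximation is therefore given by $Q_\alpha$.

**Corollary 3.10.** *For RDM spectra, let $L\to\infty$, $L/N\to\alpha_L$ and $0<\omega=\omega(N)\to0$. If $L\omega^2\to y\in[0,\infty]$, then*

$$
\omega^2S_{N;L}(\omega)-K_{N;L}\Big(\frac\omega{2\pi}\Big)\to Q_{\alpha_L}(y).\tag{3.15}
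$$

*Whether or not $L\omega^2$ converges, the left side tends to zero if and only if $\alpha_L=1$ or $\omega=o(L^{-1/2})$.*

*Proof.* Here $t=\omega(1+1/N)$. By Eqs. (3.5) and (3.12), the left side equals

$$
P_\alpha(L\omega)-P_\alpha(Lt)+Q_\alpha(Lt^2)+o(1).
$$

Every subsequence has a further subsequence along which $L\omega$ and $L\omega^2$ converge in $[0,\infty]$. Along it, $Lt$ and $Lt^2$ have the same respective limits, so the first two terms cancel in the limit. This proves Eq. (3.15). The last assertion follows along the same subsequences, because

$$
Q_{\alpha_L}(y)=\int_0^{1-\alpha_L}(1-e^{-uy})\,du
$$

vanishes exactly when $\alpha_L=1$ or $y=0$. □

In particular, for $L^{-1/2}\ll\omega\ll1$ the form factor tends to $1$, while $\omega^2S_{N;L}(\omega)$ tends to $2-\alpha_L$. At $\alpha_L=0$ this is the factor-of-two discrepancy found in Refs. [5, 7].
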